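# Wasserstein Differentiability, Nearest Neighbors and the Jackknife

Claude

*Autonomous unpublished manuscript*

### Abstract

The differential method proves asymptotic normality of $T(F_n)$ by bounding the remainder by a power of the distance from the empirical distribution $F_n$ to the population $F$. For the Wasserstein distance in dimension $p\ge3$, this asks for more than $p/2$ derivatives. We show that much less is needed and find the exact amount.

Let $1<s\le 3/2$, let $F$ have a finite second moment, and let $T$ have a bounded Fréchet derivative that is Hölder continuous of order $s-1$. Let $D_n$ be the distance from a new observation to the nearest of $n$ others. On any complete separable metric space, if $n^{3/2-s}ED_n^s\to0$, then $T(F_n)$ is asymptotically normal and efficient, and the jackknife interval is valid when the asymptotic variance is positive. On spaces of finite Nagata dimension, which include $\mathbf R^p$, the condition is also necessary. When it fails, the interval is invalid for some such $T$, and some such $T$ has no estimator that is efficient uniformly near $F$.

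For a population with a density on $\mathbf R^p$, the condition reads $s>3p/(2p+2)$. On the unit cube, the worst-case minimax error has order $n^{-1/2}+n^{-(s-1+s/p)}$ and is attained by $T(F_n)$.

*Keywords:* Statistical functional, Fréchet differentiability, Wasserstein distance, bias, martingale, jackknife, asymptotic efficiency, minimax rate.

## 1. Introduction

Let $X_1,\ldots,X_n$ be i.i.d. from an unknown population $F$, and let a parameter $T(F)$ be estimated by $T(F_n)$, where $F_n$ is the empirical distribution. The method of von Mises (1947) starts from the expansion

$$T(F_n)=T(F)+n^{-1}\sum_{i=1}^n\phi_F(X_i)+R(F_n,F).$$

Here $\phi_F$ is the influence function, with mean zero and variance $\sigma^2$. If the remainder is $o_p(n^{-1/2})$, then

$$n^{1/2}[T(F_n)-T(F)]\to_d N(0,\sigma^2).\tag{1.1}$$

Write $F_{ni}$ for the empirical distribution with $X_i$ removed. The jackknife estimator of $\sigma^2$ is

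$$v_J=(n-1)\sum_{i=1}^n\Big[T(F_{ni})-n^{-1}\sum_{j=1}^nT(F_{nj})\Big]^2 .$$

If (1.1) holds with $\sigma>0$ and

$$v_J\to\sigma^2\quad a.s.,\tag{1.2}$$

then the interval $T(F_n)\pm z(v_J/n)^{1/2}$ of Tukey (1958) has its nominal level in the limit.

The usual route to (1.1) is to find a metric $\rho$ for which $T$ is Fréchet differentiable and $\rho(F_n,F)=O_p(n^{-1/2})$; see Serfling (1980), Huber (1981) and Dudley (1992). Shao (1988; see also 1993), extending Parr (1985), added the $L_1$ distance between distribution functions to the sup norm and obtained both (1.1) and (1.2). His two results differ in one respect. Theorem 2.2 of Shao (1988), on normality, uses the root-$n$ rate of $\rho(F_n,F)$. His Theorem 3.1, on the jackknife, uses no rate at all.

The difference matters as soon as one leaves the real line. The $L_1$ distance is the one-dimensional Wasserstein distance, and for a density on $\mathbf R^p$ the Wasserstein distance from $F_n$ to $F$ is at least of order $n^{-1/p}$ (Dudley, 1969). Shao's argument for (1.2) survives, but the argument for (1.1) does not. For a functional with $s$ derivatives, bounds of the form $\rho(F_n,F)^s$ are negligible only if $s>p/2$. This is also true of the bias-corrected bounds of Koltchinskii and Li (2023), which are minimax optimal in several Euclidean problems.

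A different argument, which introduces the observations one at a time, was given by Jourdain and Tse (2021). Their main hypothesis for (1.1) is that the influence function be Hölder continuous of order greater than $1/2$ in total variation. In the present scale this corresponds to $s>3/2$, whatever the dimension.

This paper finds the exact requirement for the Wasserstein distance. Let $X_0$ be one more observation, let $d$ be the metric of the sample space, and put

$$D_n=\min_{1\le i\le n}d(X_0,X_i).$$

For $1<s\le3/2$ and $F$ with a finite second moment, the requirement is

$$n^{3/2-s}\,ED_n^s\to0.\tag{1.3}$$

We prove three results for the class of functionals with $s$ derivatives in the sense of Definition 2.1.

(a) On every complete separable metric space, (1.3) implies (1.1) for the whole class. This follows from a bound on the bias that holds for every $n$.

(b) On spaces of finite Nagata dimension, (1.3) is necessary for (1.1) to hold for the whole class. It is also necessary for every member of the class to have some estimator that is efficient uniformly near $F$. For a density on $\mathbf R^p$, the threshold is therefore $3p/(2p+2)$. This is $9/8$ for $p=3$ and is always less than $3/2$.

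(c) On a bounded space whose covering numbers have order $r^{-p}$, the worst-case minimax error has exact order $n^{-1/2}+n^{-(s-1+s/p)}$.

The reason for the gain is that $F_n$ can be reached from $F$ by a martingale whose steps move mass only between nearby places. In dimension $p$, the finest scale has about $n$ steps, each of length about $n^{-1-1/p}$. The linear terms have mean zero, so the bias is controlled by the sum of the $s$th powers of the steps. The usual argument takes the $s$th power of their sum.

Several tools come from earlier work. Summing Taylor remainders along a martingale goes back to Zolotarev (1976) and Pisier (1975). Multiscale decompositions of $F_n-F$ are standard for Wasserstein rates (Dudley, 1969; Weed and Bach, 2019). The Efron–Stein inequality was used to linearize a statistic about its mean by del Barrio and Loubes (2019). Smoothness thresholds for efficient estimation, and lower bounds built from bumps on a code, are due to Ibragimov, Nemirovskii and Khas'minskii (1986) and Nemirovski (2000) in Hilbert space. Our bumps have a different shape, and we combine them with the random covering argument of Wyner (1975).

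Section 2 treats the bias and asymptotic normality. Section 3 gives the characterization and the minimax rate. The longer proofs are collected in Section 4.

## 2. Hölder differentiability and the bias of $T(F_n)$

Let $(S,d)$ be a complete separable metric space and fix $x_0\in S$. Let $\mathbf F$ be the set of Borel distributions $G$ with $\int d(x,x_0)\,dG<\infty$. The Wasserstein distance on $\mathbf F$ is

$$\rho(G,H)=\sup\Big\{\int f\,d(G-H):\ \mathrm{Lip}(f)\le1\Big\}.$$

Throughout the paper,

$$1<s\le 3/2,\qquad \gamma=3/2-s,\qquad \int d(x,x_0)^2\,dF<\infty .$$

Uniform statements refer to the neighborhood $\mathbf N=\{G\in\mathbf F: F/2\le G\le2F\}$. We write $E_G$ for expectation when the population is $G$, and keep the symbol $F_n$ for the empirical distribution.

Put $R(H,G)=T(H)-T(G)-\int\phi_G\,d(H-G)$. The functional $T$ is $\rho$-Fréchet differentiable at $G$, with influence function $\phi_G$, if $\int\phi_G\,dG=0$ and $R(H,G)=o(\rho(H,G))$ as $\rho(H,G)\to0$. Let $\sigma_G^2=\int\phi_G^2\,dG$, so that $\sigma^2=\sigma_F^2$.

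**Definition 2.1.** A functional $T$ belongs to $C^s(L)$ if it is $\rho$-Fréchet differentiable at every point of $\mathbf F$ and, for all $G,H\in\mathbf F$,

$$\mathrm{Lip}(\phi_G)\le L,\qquad \mathrm{Lip}(\phi_G-\phi_H)\le L\rho(G,H)^{s-1}.\tag{2.1}$$

The union of these classes over $L$ is denoted by $C^s$.

Integration along the segment $G_t=G+t(H-G)$ gives

$$T(H)-T(G)=\int_0^1\!\!\int\phi_{G_t}\,d(H-G)\,dt,\qquad |R(H,G)|\le L\rho(G,H)^s.\tag{2.2}$$

Conversely, (2.1) and the identity in (2.2) imply differentiability. A functional satisfying (2.1) with a Hölder exponent in $(1/2,1]$ belongs to $C^{3/2}$, so larger values of $s$ need no separate treatment.

**Example 2.1.** Functions of means. Let $S$ be a separable Banach space and $T(G)=g(\int x\,dG)$. Suppose that $g$ has a bounded Fréchet derivative which is Hölder continuous of order $s-1$. Since $\|\int x\,d(G-H)\|\le\rho(G,H)$, we have $T\in C^s$. The results below do not require the sample mean to satisfy the central limit theorem in $S$.

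**Example 2.2.** Power sums. Let $S$ be countable, with $d(x,y)=1$ for $x\ne y$. Then $\rho$ is the total variation distance. The functional $T(G)=\sum_xG\{x\}^s$, which determines the Rényi entropy of order $s$, belongs to $C^s$.

Let $b_n=ET(F_n)-T(F)$. The first result reduces the problem to the study of $b_n$. Its part (i) is proved as in Theorem 3.1 of Shao (1988).

**Proposition 2.1.** Let $T\in C^s$.

(i) The jackknife estimator satisfies (1.2).

(ii) We have $\sup_{G\in\mathbf N}n\,\mathrm{Var}_GR(F_n,G)\to0$. In particular,

$$n^{1/2}[T(F_n)-T(F)-b_n]\to_dN(0,\sigma^2).$$

Thus (1.1) holds if and only if $n^{1/2}b_n\to0$. The following inequality is the main tool for the positive results.

**Theorem 2.1.** There is a constant $C_s$, depending only on $s$, such that for all $S$, $F$, $n$ and $T\in C^s(L)$,

$$|b_n|\le C_sL\,n^{-s/2}\sum_{k=1}^nk^{-s/2}ED_k^s .\tag{2.3}$$

**Corollary 2.1.** If (1.3) holds and $T\in C^s$, then $\sup_{G\in\mathbf N}nE_GR(F_n,G)^2\to0$. In particular, (1.1) holds.

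**Proof.** Lemma 4.1 below shows that $E_GD_k^s=o(k^{s-3/2})$ uniformly on $\mathbf N$. Since $s>1$, the sum in (2.3) is then $o(n^{(s-1)/2})$, so the bias is $o(n^{-1/2})$ uniformly on $\mathbf N$. The bias is the mean of the remainder, and Proposition 2.1(ii) bounds its variance. □

**Remarks.** (i) At $s=3/2$, condition (1.3) always holds. Indeed, $D_n\downarrow0$ a.s. by separability, and $ED_1^s<\infty$.

(ii) Condition (1.3) concerns an observable quantity. It says that the statistic $n^{1/2-s}\sum_i\min_{j\ne i}d(X_i,X_j)^s$ tends to zero in mean.

(iii) Adding $\int f\,dG$ to $T$, where $\int f^2dF<\infty$, does not change the remainder. So (1.1) and (1.2) extend to such sums even if $f$ is not Lipschitz.

Many functionals are smooth only near $F$. This is enough for inference at $F$.

**Proposition 2.2.** Suppose that the conditions of Definition 2.1 hold only for $G,H$ in a ball $\{\rho(\cdot,F)\le\delta\}$, where $\delta>0$. Then (1.2) holds, and (1.3) implies (1.1).

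## 3. The jackknife and efficient estimation

The converse uses a mild geometric condition on the sample space (see Lang and Schlichenmaier, 2005).

**Definition 3.1.** The space $S$ has *finite Nagata dimension* if there are $m\ge1$ and $0<\kappa\le1$ with the following property. For every $r>0$, $S$ is covered by $m$ countable families of Borel sets of diameter at most $r$, and distinct members of one family are at distance at least $\kappa r$.

For $\mathbf R^p$, take a grid of cubes and group them by the parities of their coordinates. The condition also holds for $\mathbf R^p$ with the metric $\min(|x-y|,1)$, and for the discrete space of Example 2.2.

**Theorem 3.1.** Consider the following statements.

(A) $n^{3/2-s}ED_n^s\to0$.

(B) For every $T\in C^s$, $n^{1/2}[T(F_n)-T(F)]\to_dN(0,\sigma^2)$.

(C) For every $T\in C^s$ with $\sigma>0$, $(n/v_J)^{1/2}[T(F_n)-T(F)]\to_dN(0,1)$.

(D) For every $T\in C^s$, there are estimators $\hat T_n$ such that

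$$\limsup_{n\to\infty}\ \sup_{G\in\mathbf N}\big\{nE_G[\hat T_n-T(G)]^2-\sigma_G^2\big\}\le0 .$$

Then the following hold.

(i) On any $S$, (A) implies (B), (C) and (D), with $\hat T_n=T(F_n)$.

(ii) If $S$ has finite Nagata dimension, the four statements are equivalent.

(iii) Suppose that $S$ has finite Nagata dimension and that the sequence in (A) is unbounded. Then, for some $T\in C^s$ with $\sigma>0$, the coverage probability of the jackknife interval tends to zero along a subsequence. Also, for some $T\in C^s$, the upper limit in (D) is infinite for every sequence of estimators.

Since $\sigma_G^2$ is the nonparametric information bound, (D) expresses asymptotic efficiency. So under the assumption of part (ii), when the ordinary jackknife interval fails for the class, no bias correction can restore efficiency for the class.

**Corollary 3.1.** Let $S=\mathbf R^p$, and let $F$ have a finite second moment.

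(i) If $s>3p/(2p+2)$, then (A)–(D) hold.

(ii) If $s\le3p/(2p+2)$ and $F$ has a nonzero absolutely continuous part, then each of (A)–(D) fails.

In one and two dimensions, every $s>1$ suffices. On the line this does not need the condition $\int[F(1-F)]^{1/2}dx<\infty$ used by Shao (1988), although we require more smoothness than he does.

**Example 3.1.** The bounded Lipschitz metric. Let $S=\mathbf R$ and $d(x,y)=\min(|x-y|,1)$. Then $\rho$ is the bounded Lipschitz metric of robust statistics, and the moment assumption is automatic. Suppose that $F$ has a density bounded above and below by multiples of $(1+|x|)^{-1-\alpha}$, where $\alpha>0$.

In the notation of Lemma 4.1, $r(x,u)\asymp\min\{1,u(1+|x|)^{1+\alpha}\}$, and hence $h(u)\asymp u^{\alpha/(1+\alpha)}$. Therefore (A)–(D) hold if and only if $s>1/2+1/(1+\alpha)$.

**Example 3.2.** (Continuation of Example 2.2.) Here $ED_n^s=\sum_xF\{x\}(1-F\{x\})^n$ is the expected mass of the unobserved symbols. So (A)–(D) hold if and only if this mass is $o(n^{s-3/2})$. For the particular case of power sums, Jiao et al. (2015) identified $3/2$ as the exponent at which the root-$n$ rate becomes attainable on arbitrarily large alphabets.

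**Example 3.3.** Functional data. Let $F$ be Gaussian on a separable Banach space, with infinite-dimensional support. Then (B) holds for $s=3/2$ and fails for every $s<3/2$. To see the latter, choose $p$ with $s\le3p/(2p+2)$ and a bounded linear map $\pi:S\to\mathbf R^p$ under which $F$ has a density. Take the functional supplied by Corollary 3.1(ii) and evaluate it at $G\circ\pi^{-1}$.

The last result gives the best possible rate below the threshold. It does not use Definition 3.1. Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover $S$.

**Theorem 3.2.** Suppose that $S$ is bounded and $\mathcal N(r)\asymp r^{-p}$ as $r\to0$, for some $p>0$. Then

$$\sup_{T\in C^s(1)}\ \inf_{\hat T_n}\ \sup_{G\in\mathbf F}\big\{E_G[\hat T_n-T(G)]^2\big\}^{1/2}\asymp n^{-1/2}+n^{-(s-1+s/p)},$$

and $T(F_n)$ attains this order.

**Remark.** The negative statements concern the class $C^s$ as a whole. A particular functional may satisfy (1.1) although (1.3) fails. The lower bounds also allow rough densities, and we do not determine the minimax rate when the density is known to be smooth.

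## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $W_s(G,H)$ for the minimum of $[Ed(X,Y)^s]^{1/s}$ over couplings of $G$ and $H$. It satisfies the triangle inequality.

We use the inequality of Efron and Stein (1981) in the following form. Let $Z$ be a square integrable symmetric function of $X_1,\ldots,X_n$, and obtain $Z'$ by replacing $X_1$ with $X_0$. Then $\mathrm{Var}\,Z\le(n/2)E(Z-Z')^2$.

Let $B(x,r)$ be the open ball. For $0<u<1$, put

$$r(x,u)=\sup\{r\ge0:F(B(x,r))\le u\},\qquad h(u)=\int r(x,u)^s\,dF(x).$$

The function $r(x,u)$ is nondecreasing in $u$ and 1-Lipschitz in $x$.

**Lemma 4.1.** Condition (1.3) holds if and only if $h(u)=o(u^\gamma)$ as $u\to0$. In that case $\sup_{G\in\mathbf N}n^\gamma E_GD_n^s\to0$. Likewise, $n^\gamma ED_n^s$ is bounded if and only if $h(u)=O(u^\gamma)$.

**Proof.** Since $r(x,\cdot)$ is a quantile function of $d(x,X_1)$,

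$$ED_n^s=\int_0^1h(u)\,n(1-u)^{n-1}du .$$

For $n\ge2$ this is at least $h(1/n)/4$. Together with the monotonicity of $h$, this proves the two "only if" statements.

Conversely, suppose that $h(u)\le au^\gamma$ on $(0,u_0)$. Jensen's inequality gives

$$ED_n^s\le an^{-\gamma}+n(1-u_0)^{n-1}ED_1^s,$$

which proves the "if" statements. For $G\in\mathbf N$, the corresponding function satisfies $h_G(u)\le2h(2u)$ for $u<1/2$, and $E_GD_1^s\le4ED_1^s$. This gives the uniformity. □

**Proof of Proposition 2.1.** Given $\delta>0$, choose a Borel map $\pi:S\to S$ with finitely many values and $\int d(x,\pi x)\,dF<\delta$. Compare each distribution with its image under $\pi$. This gives $\limsup\rho(F_n,F)\le2\delta$ a.s., and $E_G\rho(F_n,G)\le4\delta+C_\pi n^{-1/2}$ for $G\in\mathbf N$. Hence

$$\rho(F_n,F)\to0\ \ a.s.,\qquad \sup_{G\in\mathbf N}E_G\rho(F_n,G)\to0.\tag{4.1}$$

By (2.1), (2.2) and the convexity of $\rho(\cdot,G)$,

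$$|R(H,G)-R(H',G)|\le L\rho(H,H')\min\big\{2,\ [\rho(H,G)+\rho(H',G)]^{s-1}\big\}.\tag{4.2}$$

(i) We have $F_{ni}-F_n=(F_n-\delta_{X_i})/(n-1)$. Therefore

$$(n-1)\rho(F_{ni},F_n)\le d(X_i,x_0)+\int d(x,x_0)\,dF_n .$$

By the strong law, $(n-1)\sum_i\rho(F_{ni},F_n)^2=O(1)$ a.s., and so $\max_i\rho(F_{ni},F_n)\to0$ a.s. It follows from (4.1) and (4.2) that

$$(n-1)\sum_i[R(F_{ni},F)-R(F_n,F)]^2\to0\quad a.s.$$

The jackknife estimator computed from the linear term alone is the sample variance of the $\phi_F(X_i)$. The triangle inequality in $\mathbf R^n$ now gives (1.2).

(ii) Let $F_n'$ be obtained by replacing $X_1$ with $X_0$, so that $\rho(F_n,F_n')=d(X_0,X_1)/n$. The Efron–Stein inequality and (4.2) give

$$n\,\mathrm{Var}_GR(F_n,G)\le\frac{L^2}2E_G\Big[d(X_0,X_1)^2\min\big\{2,[\rho(F_n,G)+\rho(F_n',G)]^{s-1}\big\}^2\Big].$$

The second factor in the expectation is bounded and, by (4.1), tends to zero in probability uniformly on $\mathbf N$. The first is uniformly integrable over $\mathbf N$, because $G\otimes G\le4F\otimes F$. □

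The proof of Theorem 2.1 rests on a binary tree adapted to $F$. For a binary word $U$, let $U|j$ be its first $j$ digits. Put $a_j=(ED_{2^j}^s)^{1/s}$.

**Lemma 4.2.** For every $J\ge0$ there are points $y_v\in S$, indexed by the binary words of length at most $J$, and a pair $(X,U)$ with $X\sim F$ and $U$ uniform on $\{0,1\}^J$, such that $t_j=[Ed(X,y_{U|j})^s]^{1/s}$ satisfies

$$\sum_{j=0}^J2^{j(1-s/2)}t_j^s\le C_s\sum_{j=0}^J2^{j(1-s/2)}a_j^s.\tag{4.3}$$

**Proof.** We first show that for each $j$ there is a distribution $\mu_j$, uniform on $2^j$ points with repetitions allowed, such that

$$W_s(F,\mu_j)\le e_j:=\sum_{i=0}^j2^{(i-j)/s}a_i.\tag{4.4}$$

Draw $Y_1,\ldots,Y_{2^j}$ independently from $F$, and move each point of $S$ to the nearest $Y_k$, breaking ties by the index. The expected $s$th-power cost of this move is $a_j^s$.

Next round the resulting masses in stages $i=j-1,\ldots,0$. At stage $i$, each $Y_k$ with $2^i<k\le2^{i+1}$ keeps the largest possible multiple of $2^{-j}$. It sends the rest of its mass to the nearest of $Y_1,\ldots,Y_{2^i}$. Each of these $2^i$ points sends less than $2^{-j}$, so the expected $s$th-power cost of the stage is at most $2^{i-j}a_i^s$.

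At the end every mass is a multiple of $2^{-j}$. This includes the mass of $Y_1$, because the total is one. By the triangle inequality and Jensen's inequality, the expected $W_s$ distance of the final distribution from $F$ is at most $e_j$. Some realization therefore satisfies (4.4).

We now label the points inductively. Suppose that the points of $\mu_j$ are labeled $y_v$, $v\in\{0,1\}^j$, and list each of them twice. By Birkhoff's theorem, an optimal coupling of two uniform distributions on $2^{j+1}$ points can be taken to be a matching. Hence the points of $\mu_{j+1}$ can be labeled $y_{v0},y_{v1}$ so that

$$2^{-j-1}\sum_{v}\big[d(y_{v0},y_v)^s+d(y_{v1},y_v)^s\big]\le(e_j+e_{j+1})^s .$$

An optimal coupling of $F$ with $\mu_J$, randomized among repeated points, gives $(X,U)$ with $t_J\le e_J$. Minkowski's inequality then yields $t_j\le2\sum_{i=j}^Je_i$.

Put $\eta=1/s-1/2>0$. The bounds obtained so far can be written as

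$$2^{j\eta}t_j\le2\sum_{i=j}^J2^{-(i-j)\eta}\,2^{i\eta}e_i,\qquad 2^{i\eta}e_i=\sum_{l=0}^i2^{-(i-l)/2}\,2^{l\eta}a_l .$$

Convolution with a summable sequence is bounded on $\ell^s$. Applying this twice proves (4.3). □

**Proof of Theorem 2.1.** Choose $J$ with $2^J\le n<2^{J+1}$, and realize the sample as the first coordinates of independent copies $(X_i,U_i)$ of the pair in Lemma 4.2.

Let $Q_v$ be the law of $X$ given that $U$ begins with $v$, and put $\beta_v=\int d(x,y_v)\,dQ_v$. Then $Q_\emptyset=F$ and, for $|v|<J$,

$$Q_v=(Q_{v0}+Q_{v1})/2,\qquad \rho(Q_{v0},Q_{v1})\le2\beta_v .$$

By Jensen's inequality, $\sum_{|v|=j}\beta_v^s\le2^jt_j^s$ for every $j\le J$.

Reveal the data as follows. Visit the words $v$ with $|v|<J$ one at a time, in order of increasing length. At $v$, reveal the next digit of every $U_i$ that begins with $v$. When all these words have been visited, reveal $X_1,\ldots,X_n$ one at a time.

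Let $M_k$ be the conditional mean of $F_n$ after $k$ steps. It equals $n^{-1}\sum_iQ_{v_i}$, where $v_i$ is the revealed part of $U_i$, with $Q_{v_i}$ replaced by $\delta_{X_i}$ once $X_i$ is known. Thus $(M_k)$ is a martingale in $\mathbf F$ that starts at $F$ and ends at $F_n$. The term $\int\phi_{M_k}\,d(M_{k+1}-M_k)$ is integrable and has conditional mean zero. Hence (2.2) gives

$$|b_n|\le L\sum_kE\rho(M_{k+1},M_k)^s.\tag{4.5}$$

Let $n_v$ be the number of $U_i$ that begin with $v$. The step at a word $v$ of length $j$ is

$$\frac{n_{v0}-n_{v1}}{2n}\,(Q_{v0}-Q_{v1}).$$

Since $E(n_{v0}-n_{v1})^2=n2^{-j}$, this step contributes at most $(n2^j)^{-s/2}\beta_v^s$ to the sum in (4.5). All words of length $j$ together contribute at most $n^{-s/2}2^{j(1-s/2)}t_j^s$.

The step that reveals $X_i$ has length at most $[d(X_i,y_{U_i})+\beta_{U_i}]/n$. These $n$ steps contribute at most

$$2^sn^{1-s}t_J^s\le Cn^{-s/2}2^{J(1-s/2)}t_J^s .$$

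Now apply (4.3). Because $ED_k^s$ is nonincreasing in $k$,

$$2^{j(1-s/2)}a_j^s\le2\sum_{2^{j-1}<k\le2^j}k^{-s/2}ED_k^s .$$

Summing over $j\le J$ proves (2.3). □

**Proof of Proposition 2.2.** By (2.2), $T$ is $L$-Lipschitz on the ball. Replace it outside the ball by an $L$-Lipschitz extension to $\mathbf F$. Almost surely this changes neither $T(F_n)$ nor any $T(F_{ni})$ for large $n$.

With $G=F$, (4.2) still holds when $H,H'$ are in the ball, and the bound $2L\rho(H,H')$ holds for all $H,H'$. So the proof of Proposition 2.1 applies at $F$. It remains to show that the extended functional has bias $o(n^{-1/2})$ under (1.3).

If $\rho(G,F)\le\delta/2$, then $|R(H,G)|\le C\rho(G,H)^s$ for every $H$. Indeed, use (2.2) when $\rho(G,H)\le\delta/2$, and the bound $2L\rho(G,H)$ otherwise.

Stop the martingale of the preceding proof at the first index $\tau$ with $\rho(M_\tau,F)>\delta/2$, or at its last index if there is none. The argument for (4.5), together with (1.3), gives $ET(M_\tau)-T(F)=o(n^{-1/2})$. With $Z=\max_k\rho(M_k,F)$, we also have

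$$|T(F_n)-T(M_\tau)|\le2LZ\,I(Z>\delta/2)\le C(Z-\delta/4)_+^2 .$$

The sequence $(\rho(M_k,F)-\delta/4)_+$ is a submartingale, and $E\rho(F_n,F)\le\delta/4$ for large $n$. Doob's inequality and the Efron–Stein inequality therefore give

$$E(Z-\delta/4)_+^2\le4\,\mathrm{Var}\,\rho(F_n,F)=O(n^{-1}).$$

This completes the proof. □

We turn to the lower bounds. An *$n$-configuration* for $F$ consists of finitely many levels $j$. Level $j$ has a number $\ell_j>0$ and $N_j\ge(\log n)^2$ pairs $(A,A')$ of Borel sets. Every one of these sets has $F$-measure in $[1/n,2/n]$. Their open $\ell_j$-neighborhoods, taken over all levels, are pairwise disjoint. Thus there are at most $n/2$ pairs in all. Put

$$\tau_j=\ell_j/n,\qquad \Delta=\sum_jN_j\tau_j^s .$$

**Lemma 4.3.** If $S$ has finite Nagata dimension, then for all large $n$ there is an $n$-configuration, possibly empty, with

$$\frac{\kappa}{4n^2}\le\tau_j\le n^{-1/2},\qquad \Delta\ge c\,n^{1-s}h(1/n)-Cn^{-s/2}(\log n)^2 .$$

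**Proof.** Write $r_n(x)=r(x,1/n)$. For the integers $j$ with $1/n\le2^j\le n^{1/2}$, put $E_j=\{2^j<r_n\le2^{j+1}\}$.

Outside these sets, either $r_n<2/n$ or $r_n>n^{1/2}$. Also $r_n\le r(\cdot,1/2)\in L^2(F)$. Hence the points outside contribute $O(n^{-s/2})$ to $n^{1-s}h(1/n)=n^{1-s}\int r_n^s\,dF$.

Take the cover in Definition 3.1 with $r=2^j$ and intersect its members with $E_j$. One of the $m$ families has total mass at least $F(E_j)/m$. Each nonempty member has diameter at most $2^j$ and contains a point at which $r_n>2^j$. Its mass is therefore at most $1/n$.

Merge the members of this family successively into groups of mass in $[1/n,2/n]$, leaving mass at most $1/n$ unused. Pair the groups. This produces

$$N_j\ge nF(E_j)/(4m)-1$$

pairs. With $\ell_j=\kappa2^j/4$, the $\ell_j$-neighborhoods of the groups at level $j$ are disjoint.

On these neighborhoods, $r_n$ lies between $\frac34 2^j$ and $\frac94 2^j$. So neighborhoods from distinct levels of the same parity are also disjoint.

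Since $\sum_j\tau_j^s=O(n^{-s/2})$, discarding the levels with $N_j<(\log n)^2$ costs $O(n^{-s/2}(\log n)^2)$. Of the remaining levels, keep the parity that contributes more to $\Delta$. □

Given a configuration, define for each pair $(A,A')$ at level $j$

$$\psi_A(x)=(\ell_j-d(x,A))_+,\qquad u_A(G)=\tau_j^{-1}\int\psi_A\,d(G-F).$$

Let $u^{(j)}(G)\in\mathbf R^{N_j}$ be the vector of the $u_A(G)$ at level $j$. We consider functionals of the form

$$T_n(G)=\sum_j\tau_j^s\,f_j(u^{(j)}(G)),\tag{4.6}$$

where the $f_j$ are smooth, $f_j(0)=0$, and, for all $A$,

$$|\partial_Af_j|\le K,\qquad \sum_B|\partial_A\partial_Bf_j|\le K .\tag{4.7}$$

**Lemma 4.4.** The influence functions of (4.6) satisfy $\mathrm{Lip}(\phi_G)\le2K\max_j\tau_j^{s-1}$ and

$$\mathrm{Lip}(\phi_G-\phi_H)\le4K\max_j\tau_j^{s-1}\min\{1,\rho(G,H)/\tau_j\}\le4K\rho(G,H)^{s-1}.$$

Moreover, suppose that $T_{n_1},T_{n_2},\ldots$ have this form, with a common $K$ and with $\tau_j$ in the ranges of Lemma 4.3. If

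$$n_{l+1}^{(s-1)/2}\ge8n_l^2/\kappa\quad\text{for all } l,\tag{4.8}$$

then $T_*=\sum_lT_{n_l}$ belongs to $C^s$.

**Proof.** Up to an additive constant,

$$\phi_G=\sum_j\sum_A\tau_j^{s-1}\,\partial_Af_j(u^{(j)}(G))\,\psi_A .$$

The functions $\psi_A$ are 1-Lipschitz, and at most one of them is nonzero at any point. Hence $\mathrm{Lip}(\sum c_A\psi_A)\le2\max|c_A|$. Also $|u_A(G)-u_A(H)|\le\rho(G,H)/\tau_j$. The two bounds follow from (4.7).

The $l$th term of $T_*$ vanishes at $F$ and has Lipschitz constant at most $2Kn_l^{-(s-1)/2}$. These constants are summable, so the series converges and the identity in (2.2) passes to the sum.

Choose any one of the numbers $\tau_j$ from each configuration, and call it $\tau^{(l)}$. By (4.8), $\tau^{(l+1)}\le\tau^{(l)}/2$. Summing separately over $\tau^{(l)}\le t$ and $\tau^{(l)}>t$ gives

$$\sum_l(\tau^{(l)})^{s-1}\min\{1,t/\tau^{(l)}\}\le C_st^{s-1}\qquad(t>0).$$

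This proves (2.1) for $T_*$. □

Fix a smooth function $\chi:\mathbf R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one when $|t|\ge1/2$.

**Lemma 4.5.** Let $f_j(u)=\sum_A\chi(u_A)$. Then (4.7) holds with an absolute constant $K$. The functional $T_n$ is nonnegative and vanishes near $F$. For all large $n$, $ET_n(F_n)\ge e^{-4}\Delta/3$.

**Proof.** Only the last assertion needs proof. Up to an additive constant, $u_A(F_n)=\sum_i\psi_A(X_i)/\ell_j$. The probability that exactly one observation falls in $A\cup A'$ is at least $2(1-4/n)^{n-1}$, which exceeds $e^{-4}$ for large $n$.

Condition on this event, on the index of that observation, and on all the other observations. The remaining observation lies in each of $A$ and $A'$ with probability at least $1/3$. The two resulting values of $u_A(F_n)$ differ by one, so one of them has absolute value at least $1/2$. Hence $E\chi(u_A(F_n))\ge e^{-4}/3$. □

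The next lemma constructs a functional that no estimator can handle. Put $\varepsilon=10^{-3}$.

**Lemma 4.6.** Let $\delta>0$, and let $\Psi$ be a finite set of bounded Borel functions. Suppose that $n$ exceeds a bound depending only on $\delta$ and $\Psi$. Then for every nonempty $n$-configuration there are a functional (4.6), with an absolute constant $K$, and finitely supported priors $\Pi_0,\Pi_1$ on $\mathbf N$ with the following properties.

(i) $T_n=0$ on the support of $\Pi_0$, and $T_n=\Delta$ on the support of $\Pi_1$.

(ii) The laws of the sample under the two priors are within $\delta$ in total variation.

(iii) On both supports, $|\int\psi\,d(G-F)|<\delta$ for every $\psi\in\Psi$.

(iv) $T_n(G)=0$ whenever $\max_A|u_A(G)|<\varepsilon/2$.

**Proof.** For a vector of signs $w=(w_A)$, let $G_w$ have the following density with respect to $F$:

$$1+\frac{\varepsilon w_A}{nF(A)}\ \text{ on }A,\qquad 1-\frac{\varepsilon w_A}{nF(A')}\ \text{ on }A',\qquad 1\ \text{ elsewhere}.$$

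This density lies in $[1-\varepsilon,1+\varepsilon]$. Thus $G_w\in\mathbf N$, and $u_A(G_w)=\varepsilon w_A$.

For each level, independently, draw a list $V_j$ of $k_j=\lceil e^{N_j/32}\rceil$ independent uniform sign vectors of length $N_j$. Let $\pi_0$ be uniform on all $w$. Under $\pi_1$, choose the block $w^{(j)}$ uniformly from $V_j$, independently over $j$. We use repeatedly that $\sum_je^{-cN_j}\le ne^{-c(\log n)^2}\to0$ for every $c>0$.

*The functional.* By Hoeffding's inequality, a uniform sign vector of length $N$ is within Hamming distance $N/4$ of a given vector with probability at most $e^{-N/8}$. Hence, with probability tending to one, the members of each $V_j$ are at mutual distance greater than $N_j/4$. Also, with $\pi_0$-probability tending to one, each $w^{(j)}$ is at distance greater than $N_j/4$ from all of $V_j$.

Fix a smooth $\zeta:\mathbf R\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on $[1/9,\infty)$. Set

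$$f_j(u)=N_j\sum_{v\in V_j}\zeta(g_v(u)),\qquad g_v(u)=N_j^{-1}\sum_A\chi(u_A/\varepsilon-v_A).$$

Suppose that the lists are separated as above. If $v_A\ne v_A'$, one of $u_A/\varepsilon-v_A$ and $u_A/\varepsilon-v'_A$ has absolute value at least one. Hence $g_v+g_{v'}\ge1/4$ for distinct $v,v'\in V_j$, and the summands of $f_j$ have disjoint supports.

The first derivatives of a summand $N_j\zeta(g_v)$ are bounded by $\|\zeta'\|_\infty\|\chi'\|_\infty/\varepsilon$. The absolute row sums of its Hessian are bounded by

$$(\|\zeta''\|_\infty\|\chi'\|_\infty^2+\|\zeta'\|_\infty\|\chi''\|_\infty)/\varepsilon^2 .$$

This proves (4.7).

For a sign vector $w^{(j)}$, $g_v(\varepsilon w^{(j)})$ is the proportion of coordinates in which $v$ and $w^{(j)}$ differ. So $f_j(\varepsilon w^{(j)})$ equals $N_j$ on $V_j$, and equals zero at distance greater than $N_j/4$ from $V_j$. If all $|u_A|<\varepsilon/2$, then every $g_v(u)=1$. This gives (iv), and also $f_j(0)=0$.

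*The two mixtures.* Fix a level $j$ and the signs at all other levels. Let $p_v$ be the density of the sample with respect to $F^n$ when $w^{(j)}=v$. Let $\bar p$ be its average over all $v$, and $\hat p$ its average over $V_j$.

Put $\lambda=(1+\varepsilon)/(1-\varepsilon)$, and let $\nu$ be the number of observations in the sets of level $j$. Then $p_v\le\lambda^\nu\bar p$. These sets have total $G_w$-measure at most $4N_j/n$. Since $4(\lambda-1)<1/64$,

$$\int\frac{p_v^2}{\bar p}\,dF^n\le E_{G_w}\lambda^\nu\le e^{4(\lambda-1)N_j}\le e^{N_j/64}.$$

The function $\hat p$ is an average of $k_j$ independent terms with mean $\bar p$. Taking expectations over $V_j$ gives

$$E\int\frac{(\hat p-\bar p)^2}{\bar p}\,dF^n\le k_j^{-1}e^{N_j/64}\le e^{-N_j/64}.$$

By the Cauchy–Schwarz inequality, $E\int|\hat p-\bar p|\,dF^n\le e^{-N_j/128}$.

Now pass from $\pi_0$ to $\pi_1$ one level at a time. At each step the distribution of the other signs does not depend on $V_j$. The expected total variation distance between the two laws of the sample is therefore at most $\sum_je^{-N_j/128}$, which tends to zero.

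*The test functions.* We have $\int\psi\,d(G_w-F)=\sum_Aw_Ac_A$, where $|c_A|\le2\varepsilon\|\psi\|_\infty/n$. Its second moment under $\pi_0$ is at most $\|\psi\|_\infty^2/n$. The same bound holds under $\pi_1$ after averaging over the lists, because that average of $\pi_1$ is $\pi_0$.

By Markov's inequality, for large $n$ we can fix separated lists for which the total variation distance and all the exceptional prior probabilities are as small as we please. Remove the exceptional $w$ from $\pi_0$ and $\pi_1$, and renormalize. The resulting laws of $G_w$ satisfy (i)–(iii). □

**Proof of Theorem 3.1.** Part (i) follows from Proposition 2.1 and Corollary 2.1, since $\sigma_G^2$ is bounded on $\mathbf N$.

For (ii), suppose that (A) fails. By Lemmas 4.1 and 4.3, there are infinitely many $n$ with configurations whose sizes satisfy $\Delta_n\ge cn^{-1/2}$. We choose the integers $n_l$ among these, subject to (4.8).

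First use the functionals of Lemma 4.5. The population is not degenerate, since (A) fails. So for a point $x_1$ in its support, $d(X_1,x_1)$ has positive variance. Put

$$T(G)=\int d(x,x_1)\,dG+T_*(G).$$

By Lemma 4.4, $T\in C^s$. Each term of $T_*$ has influence function zero at $F$, so $\sigma>0$. Each term is also nonnegative and vanishes at $F$, so

$$b_{n_l}\ge ET_{n_l}(F_{n_l})\ge e^{-4}\Delta_{n_l}/3 .$$

Thus $n^{1/2}b_n$ does not tend to zero. Proposition 2.1 shows that (B) and (C) fail.

Next use the functionals of Lemma 4.6, chosen inductively. At stage $l$, take $\delta=\varepsilon/4$, and let $\Psi$ consist of all the functions $\psi_A/\tau_j$ from earlier stages. Choose $n_l$ large enough for the lemma to apply. Let $T=T_*$, and let $G$ lie in the support of one of the two priors at stage $l$.

By properties (iii) and (iv), all earlier terms of $T_*$ vanish in a neighborhood of $G$. By (4.8), the later terms have Lipschitz constants with sum $O(n_l^{-2})$. Since $\rho(\cdot,F)$ is bounded on $\mathbf N$, we obtain, uniformly over such $G$,

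$$T(G)=T_{n_l}(G)+O(n_l^{-2}),\qquad \sigma_G^2=O(n_l^{-(s-1)}).$$

Let $\hat T$ be any estimator based on $n_l$ observations. The test that chooses $\Pi_1$ when $\hat T>\Delta_{n_l}/2$ has error probabilities with sum at least $1-\delta$. Hence, for large $l$, some $G$ in the two supports satisfies

$$P_G\{|\hat T-T(G)|\ge\Delta_{n_l}/3\}\ge1/3 .$$

For this $G$,

$$n_lE_G[\hat T-T(G)]^2-\sigma_G^2\ge n_l\Delta_{n_l}^2/27-o(1).$$

So (D) fails, and (ii) is proved.

Under the assumption of (iii), Lemmas 4.1 and 4.3 allow us to choose the $n_l$ with $n_l^{1/2}\Delta_{n_l}\to\infty$. The first construction then gives $n_l^{1/2}b_{n_l}\to\infty$, and the coverage tends to zero by Proposition 2.1. The second gives an infinite upper limit in (D). □

**Proof of Corollary 3.1.** (i) The assumptions allow us to choose $\theta$ with

$$\gamma<\theta<\min(s/p,\ 1-s/2).$$

Translate so that $0$ is in the support of $F$. Let $A_0$ be the closed unit ball and, for $i\ge1$, let $A_i=\{2^{i-1}<|x|\le2^i\}$. Then $F(A_i)\le C4^{-i}$.

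For $r\le2^{i+1}$, partition $A_i$ into at most $C(2^i/r)^p$ sets of diameter at most $r$. Using $t(1-t)^n\le1/n$, we obtain

$$P(D_n>r,\ X_0\in A_i)\le C\min\{4^{-i},(2^i/r)^p/n\}\le C4^{-i(1-\theta)}(2^i/r)^{p\theta}n^{-\theta}.$$

Since $p\theta<s$, integration against $sr^{s-1}dr$ gives

$$E[\min(D_n,2^{i+1})^s;\ X_0\in A_i]\le Cn^{-\theta}2^{i(s-2+2\theta)}.$$

These bounds are summable in $i$.

Finally, if $X_0\in A_i$ and $D_n>2^{i+1}$, then $Z_n=\min_{1\le j\le n}|X_j|$ exceeds one and $D_n\le2Z_n$. Moreover,

$$E[Z_n^s;Z_n>1]\le P(|X_1|>1)^{n-1}E|X_1|^s,$$

which is exponentially small. Thus $ED_n^s=O(n^{-\theta})$, and (A) holds.

(ii) By Lebesgue's differentiation theorem, there is a constant $C$ such that $F(B(x,r))\le Cr^p$ for all $r>0$ and all $x$ in a set of positive $F$-measure. Hence $h(u)\ge cu^{s/p}$. The assumption on $s$ says that $s/p\le\gamma$, so (A) fails by Lemma 4.1. Theorem 3.1(ii) gives the rest. □

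**Proof of Theorem 3.2.** Put $\theta=\min(s/p,\gamma)$. Partitioning $S$ into $\mathcal N(r/2)$ sets of diameter at most $r$ gives, for every $G$,

$$P_G(D_k>r)\le\mathcal N(r/2)/k .$$

If $\theta>0$, this is at most $Cr^{-s/\theta}/k$ for $r$ up to the diameter of $S$. Since $s/\theta>s$, integration gives $E_GD_k^s\le Ck^{-\theta}$. The same bound is trivial if $\theta=0$.

Because $s/2+\theta<1$, Theorem 2.1 bounds the bias by $Cn^{1-s-\theta}$. The Efron–Stein inequality bounds the variance of $T(F_n)$ by $C/n$. This proves the upper bound.

For the lower bound, the order $n^{-1/2}$ is already needed to estimate $\int d(x,x_0)\,dG$ when $G$ is supported on $x_0$ and one other point.

Next, the covering assumption provides $2\lfloor n/2\rfloor$ points at mutual distance at least $2\ell$, where $\ell=cn^{-1/p}$. Let $F$ be uniform on them. Pairing the points gives an $n$-configuration with one level and

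$$\Delta=\lfloor n/2\rfloor(\ell/n)^s\asymp n^{1-s-s/p}.$$

Apply Lemma 4.6 with $\Psi$ empty and $\delta=1/2$. By Lemma 4.4, a fixed multiple of the resulting $T_n$ belongs to $C^s(1)$. The testing argument used for Theorem 3.1 shows that every estimator of $T_n$ has error at least $\Delta/2$ with probability at least $1/4$ under some $G$. This proves the lower bound. □

## References

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* **47**, 926-951.

Dudley, R. M. (1969). The speed of mean Glivenko-Cantelli convergence. *Ann. Math. Statist.* **40**, 40-50.

Dudley, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20**, 1968-1982.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586-596.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

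Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31**, 391-406.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* **61**, 2835-2885.

Jourdain, B. and Tse, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electron. J. Probab.* **26**; arXiv:2002.01458.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lang, U. and Schlichenmaier, T. (2005). Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.* **2005**, 3625-3655.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**. Springer, Berlin.

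Parr, W. C. (1985). Jackknifing differentiable statistical functionals. *J. R. Statist. Soc. B* **47**, 56-66.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20**, 326-350.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

Shao, J. (1988). Statistical functional, differentiability and jackknife. Technical Report 88-56, Department of Statistics, Purdue University.

Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. *Ann. Statist.* **21**, 61-75.

Tukey, J. (1958). Bias and confidence in not quite large samples. *Ann. Math. Statist.* **29**, 614.

Von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.* **18**, 309-348.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* **25**, 2620-2648.

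Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163-179.

Zolotarev, V. M. (1976). Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.* **21**, 721-737.
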